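\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Approximation Theorems for Continuous-Time Gaussian Channels: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
The approximation theorems of Liu and Han state that, under regularity conditions, the mutual information of a white Gaussian channel with feedback or memory over a finite time interval is the limit of the mutual information of its Euler-Maruyama discretizations as the stepsize vanishes. We give a short proof of all four versions of this result, using no stochastic integral, Girsanov theorem, exponential moment estimate or stopping time. The mutual information of a discretized channel and the relative entropy of its output with respect to pure noise add up to half the input energy. Both summands are lower semicontinuous, and their sum loses nothing in the limit, so both converge.

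Our hypotheses are weaker than the original ones. The drift is continuous, has linear growth and is Lipschitz in the past output; the source is a continuous process, independent of the noise, whose supremum norm has a finite second moment. The companion sampling theorems follow from the classical half of the same argument.
\end{abstract}

\section{Introduction} \label{intro}

Since Shannon~\cite{sh48}, continuous-time Gaussian channels have been studied by comparison with discrete-time ones. When feedback or memory is present, the comparison has to respect causality, and it is convenient to write the channel as
\begin{equation} \label{channel}
Y(t)=\int_0^t g(s, W^s, Y^s)\, ds + B(t), \quad t \in [0, T].
\end{equation}
Here $B$ is a standard Brownian motion, $W$ is a continuous process independent of $B$, and $x^s \triangleq x(\cdot \wedge s)$ is the path $x$ stopped at time $s$. For a feedback channel, $W$ is the message, viewed as a constant path; for a memory channel, it is the transmitted signal. The classical theory of (\ref{channel}) is built on stochastic calculus; see Duncan~\cite{du70}, Kadota, Zakai and Ziv~\cite{ka71} and Ihara~\cite{ih93}.

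Liu and Han~\cite{lh17} connected (\ref{channel}) with discrete time in two ways. Their {\em sampling theorems} recover $I(W;Y)$ as a limit from samples of the true output. Their {\em approximation theorems}, which underlie the ``approximation approach'' of that paper, recover it from the output $Y^{(n)}$ of an Euler-Maruyama scheme. The proof of the latter combines Girsanov densities, exponential moment bounds, a mean square error estimate and a truncation by stopping times. A version for finite message sets, resting on the same preliminary estimates, appears in~\cite{lh18}. We know of no other proof.

Han and Shamai~\cite{hs22} later gave convergence rates for sampling. They also pointed out that the sampling limit can be extracted from much older functional-analytic work (see Gelfand and Yaglom~\cite{gy59}), and remarked that the approximation theorems do not seem to follow in that way. The obstacle is the upper bound. Lower semicontinuity gives $\liminf_n I(W;Y^{(n)}) \geq I(W;Y)$, but $Y^{(n)}$ is not in general a function of $Y$, so the data processing inequality does not give the reverse bound.

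We obtain the upper bound from a second use of lower semicontinuity. Let $I_n$ and $I$ be the mutual information of the discretized and the original channel, and let $D_n$ and $D$ be the relative entropies of their outputs with respect to their noises. A computation with finitely many Gaussian variables gives
\begin{equation} \label{outline}
I_n+D_n \to \mathcal{E} \leq I+D, \quad \mbox{where } \mathcal{E} \triangleq \frac{1}{2}\, \E \int_0^T g^2(s, W^s, Y^s)\, ds.
\end{equation}
Since $\liminf_n I_n \geq I$ and $\liminf_n D_n \geq D$, this forces $I_n \to I$. The term $D_n$ is the expected logarithm of a mixture of likelihood ratios, and its convergence is the hard part of the proof in~\cite{lh17}. Here it is never estimated.

The ingredients have a history. Lower semicontinuity of information is classical~\cite{gy59, pi64}, and we derive it from a form of the Donsker-Varadhan formula~\cite{dv75}. Deducing the continuity of two lower semicontinuous quantities from that of their sum is a familiar device; Holevo and Shirokov~\cite[Section 6]{ho10} apply it to the mutual information of complementary quantum channels. The relation between relative entropy and drift energy is also well known, usually through Girsanov's theorem; see \"Ust\"unel~\cite{us09} and Lehec~\cite{le13}. The discrete likelihood ratio that we use already occurs in~\cite{lh17}. Our contribution is to combine these ideas into an elementary proof of the approximation theorems.

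Section~\ref{sampling} records the standard facts that we need and deduces the sampling theorem. Section~\ref{approximation} states the main result, Theorem~\ref{main}, and checks that it contains the four approximation theorems of~\cite{lh17}. The standard facts are reproved in Appendix~\ref{proof-facts}, and Theorem~\ref{main} is proved in Appendix~\ref{proof-main}.

\section{Sampling Theorems} \label{sampling}

Fix $T>0$ and give $C[0,T]$ the supremum norm $\|\cdot\|$. For each $n$, let $\Delta_n$ be a set of time points
$$
0=t_0<t_1<\cdots<t_n=T,
$$
whose dependence on $n$ we suppress, and put $h_i \triangleq t_{i+1}-t_i$. Throughout, we assume that
$$
\delta_{\Delta_n} \triangleq \max_i h_i \to 0 \quad \mbox{as } n \to \infty.
$$
The sets $\Delta_n$ need not be nested or evenly spaced. For $x \in C[0,T]$, let $x(\Delta_n) \triangleq (x(t_0), \dots, x(t_n))$ and let $\Pi_n x$ be the piecewise linear interpolation of these values. Then $\|\Pi_n x\| \leq \|x\|$ and, by uniform continuity, $\|\Pi_n x-x\| \to 0$.

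We write $\mu_U$ for the law of $U$. The relative entropy $D(\mu\|\nu)$ is $\int \log (d\mu/d\nu)\, d\mu$ if $\mu \ll \nu$ and $\infty$ otherwise, and $I(W;Z) \triangleq D(\mu_{WZ}\|\mu_W \times \mu_Z)$. The following facts are standard; a proof is included in Appendix~\ref{proof-facts}.

\begin{lem} \label{facts}
Let all measures below be probability measures on Polish spaces, and let all random variables take values in such spaces.
\begin{enumerate}
\item[1)] {\bf Variational bound.} For every $\mu$-integrable $f$,
$$
\int f\, d\mu-\int (e^f-1)\, d\nu \leq D(\mu\|\nu).
$$
The supremum of the left-hand side over bounded continuous $f$ equals $D(\mu\|\nu)$.
\item[2)] {\bf Lower semicontinuity.} If $Z_n \to Z$ and $U_n \to U$ almost surely, then
$$
D(\mu_Z\|\mu_U) \leq \liminf_{n \to \infty} D(\mu_{Z_n}\|\mu_{U_n}), \qquad I(W;Z) \leq \liminf_{n \to \infty} I(W;Z_n).
$$
\item[3)] {\bf Data processing.} $I(W;\varphi(Z)) \leq I(W;Z)$ for every Borel map $\varphi$.
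\item[4)] {\bf Chain rule.} $D(\mu_{WZ}\|\mu_W \times \nu)=I(W;Z)+D(\mu_Z\|\nu)$, as an identity in $[0,\infty]$.
\end{enumerate}
\end{lem}

The next theorem contains both sampling theorems of~\cite{lh17} (Theorems 2.1 and 2.3 there). As explained in Section~\ref{intro}, it is essentially classical, and we claim no novelty for it.

\begin{thm} \label{sampling-theorem}
For any $C[0,T]$-valued random variables $W$ and $Y$,
$$
\lim_{n \to \infty} I(W;Y(\Delta_n))=I(W;Y).
$$
\end{thm}

\begin{proof}
The vector $Y(\Delta_n)$ and the path $\Pi_n Y$ determine each other, and $\Pi_n Y \to Y$. By parts 2) and 3) of Lemma~\ref{facts},
$$
I(W;Y) \leq \liminf_{n} I(W;\Pi_n Y) \leq \limsup_{n} I(W;\Pi_n Y) \leq I(W;Y). \eqno\qedhere
$$
\end{proof}

\section{Approximation Theorems} \label{approximation}

We return to the channel (\ref{channel}), with $W$ independent of $B$, and impose the following conditions.
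\begin{itemize}
\item[(C1)] The function $g:[0,T] \times C[0,T] \times C[0,T] \to \mathbb{R}$ is continuous.
\item[(C2)] There is $L>0$ such that, for all $t, w, y, z$,
$$
|g(t,w,y)-g(t,w,z)| \leq L\|y-z\|, \qquad |g(t,w,y)| \leq L(1+\|w\|+\|y\|).
$$
\item[(C3)] $\E[\|W\|^2]<\infty$.
\end{itemize}

We treat four Euler-Maruyama schemes at once. For $s \in [t_i,t_{i+1})$, the time argument of $g$ is either $\tau_n(s)=s$ or $\tau_n(s)=t_i$. The source is either kept, $p_n w=w$, or interpolated, $p_n w=\Pi_n w$. Having fixed these two choices, set $Y^{(n)}(0)=0$ and
\begin{equation} \label{scheme}
\begin{split}
Y^{(n)}(t_{i+1})=Y^{(n)}(t_i)&+\int_{t_i}^{t_{i+1}} g\big(\tau_n(s), (p_n W)^{t_i}, (Y^{(n)})^{t_i}\big)\, ds\\
&+B(t_{i+1})-B(t_i),
\end{split}
\end{equation}
with $Y^{(n)}$ linear between consecutive time points.

\begin{thm} \label{main}
Assume Conditions (C1)-(C3) and $\delta_{\Delta_n} \to 0$. Then (\ref{channel}) has a unique solution $Y$, and for each of the four schemes (\ref{scheme}),
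\begin{equation} \label{main-limit}
\lim_{n \to \infty} I(W;Y^{(n)}(\Delta_n))=I(W;Y)<\infty.
\end{equation}
For the two schemes with $p_n=\Pi_n$, we also have
\begin{equation} \label{second-limit}
\lim_{n \to \infty} I(W(\Delta_n);Y^{(n)}(\Delta_n))=I(W;Y).
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{proof-main}.
\end{proof}

\begin{rem} \label{comparison}
The approximation theorems of~\cite{lh17} assume Conditions (d)-(f) of that paper, which imply (C1)-(C3).

Condition (d) requires $g$ to be jointly Lipschitz in the time variable and two path segments of arbitrary lengths. The distance used there vanishes between a segment and its constant extension to $[0,T]$, and it is the supremum distance for paths on $[0,T]$. So segments may be identified with stopped paths, and $g$ is Lipschitz on $[0,T] \times C[0,T] \times C[0,T]$. This gives (C1) and (C2). Condition (f) includes $\E[e^{\eps\|W\|^2}]<\infty$ for some $\eps>0$, which gives (C3). The independence of $W$ and $B$ and the condition $\delta_{\Delta_n} \to 0$ are implicit in the statements of~\cite{lh17} and are used in their proof.

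Thus (\ref{main-limit}) with $p_n w=w$ gives Theorems 3.1 and 3.4 of~\cite{lh17}, and (\ref{second-limit}) gives Theorems 3.2 and 3.5. In each pair, the first theorem has $\tau_n(s)=s$ and the second has $\tau_n(s)=t_i$.
\end{rem}

\begin{rem}
Our conditions are strictly weaker than (d)-(f). They ask for neither exponential moments nor bounds on the modulus of continuity of $W$. They also admit the delayed feedback $g(t,w,y)=w(0)-y(\max\{t-\theta,0\})$ with $0<\theta<T$, which is not Lipschitz in $t$.
\end{rem}

\begin{rem}
The proof also shows that equality holds in (\ref{outline}):
$$
I(W;Y)+D(\mu_Y\|\mu_B)=\frac{1}{2}\, \E \int_0^T g^2(s,W^s,Y^s)\, ds.
$$
In particular, under (C1)-(C3) it yields, without stochastic calculus, the classical bound $I(W;Y) \leq PT/2$ for a feedback channel of average power at most $P$~\cite{ka71}.
\end{rem}

\section{Conclusions and Future Work}

Under Conditions (C1)-(C3), the approximation theorems follow from Gronwall's inequality, a ratio of Gaussian densities and the lower semicontinuity of relative entropy. The argument gives no rate of convergence. It is natural to ask whether a quantitative form of it would give rates for the Euler-Maruyama schemes comparable to those known for sampling~\cite{hs22}.

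\section*{Appendices} \appendix

\section{Proof of Lemma~\ref{facts}} \label{proof-facts}

1) Suppose first that $\mu \ll \nu$, with density $\rho$. The expression to be bounded is $\int (\rho f-e^f+1)\, d\nu$. The concave function $u \mapsto \rho u-e^u+1$ vanishes at $0$ and has supremum $\rho\log\rho-\rho+1$, reached at $u=\log\rho \in [-\infty,\infty)$. This supremum has $\nu$-integral $D(\mu\|\nu)$, which proves the bound. If $f$ is $\log\rho$ truncated to $[-k,k]$, the expression tends to $D(\mu\|\nu)$ as $k \to \infty$, by monotone convergence.

If instead $\nu(S)=0<\mu(S)$ for some $S$, the bound is trivial, and $f=k\mathbf{1}_S$ makes the expression tend to $\infty$. In both cases $D(\mu\|\nu)$ is the supremum over bounded Borel functions. Each such function is a $(\mu+\nu)$-almost everywhere limit of uniformly bounded continuous functions, so these give the same supremum.

2) For bounded continuous $f$, bounded convergence and 1) give
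$$
\E[f(Z)]-\E[e^{f(U)}-1] \leq \liminf_n D(\mu_{Z_n}\|\mu_{U_n}).
$$
Take the supremum over $f$. For the second claim, apply the first to the pairs $(W,Z_n)$ and $(W',Z_n)$, where $W'$ is a copy of $W$ independent of everything else.

3) Apply the bound in 1) to $(w,z) \mapsto f(w,\varphi(z))$, and take the supremum over bounded continuous $f$.

4) Both sides are infinite unless $\mu_Z$ has a density $r$ with respect to $\nu$. In that case $r(Z)>0$ almost surely. Hence $\mu_{WZ} \ll \mu_W \times \nu$ if and only if $\mu_{WZ} \ll \mu_W \times \mu_Z$, and then the first density is $r(z)$ times the second. Take logarithms and expectations; the negative parts are integrable because $u\log u \geq -1/e$. \qed

\section{Proof of Theorem~\ref{main}} \label{proof-main}

By (C2), Picard iteration solves (\ref{channel}) uniquely, path by path, and shows that $Y^t$ is a measurable function of $(W,B^t)$. Gronwall's inequality gives
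$$
\|Y\| \leq e^{LT}\big(LT(1+\|W\|)+\|B\|\big).
$$
By (C3), the variable $R \triangleq L(1+\|W\|+\|Y\|)$ is therefore square integrable.

Fix one of the four schemes and, for $0 \leq i<n$, define
$$
a_i(w,y) \triangleq \frac{1}{h_i}\int_{t_i}^{t_{i+1}} g\big(\tau_n(r),(p_n w)^{t_i},(\Pi_n y)^{t_i}\big)\, dr.
$$
This depends on $y$ only through $y(t_0),\dots,y(t_i)$, and by (C2),
\begin{equation} \label{lipschitz}
|a_i(w,y)-a_i(w,z)| \leq L \max_{j \leq i}|y(t_j)-z(t_j)|.
\end{equation}
For $s \in [t_i,t_{i+1})$, put
$$
X(s) \triangleq g(s,W^s,Y^s), \qquad X_n(s) \triangleq a_i(W,Y^{(n)}), \qquad A_n(s) \triangleq a_i(W,Y).
$$
Then (\ref{channel}) and (\ref{scheme}) read
\begin{equation} \label{two-channels}
Y(t)=\int_0^t X(s)\, ds+B(t), \qquad Y^{(n)}(t)=\int_0^t X_n(s)\, ds+(\Pi_n B)(t).
\end{equation}
We proceed in three steps.

\medskip
{\bf Step 1.} We show that
\begin{equation} \label{convergence}
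A_n \to X \mbox{ and } X_n \to X \mbox{ in } L^2(ds \times d\mathbb{P}), \qquad \|Y^{(n)}-Y\| \to 0 \mbox{ a.s.}
\end{equation}

Let $\eps_n \triangleq \sup_{s<T}|A_n(s)-X(s)|$ and fix the paths $W$ and $Y$. By their uniform continuity, the distance between
$$
\big(\tau_n(r),(p_n W)^{t_i},(\Pi_n Y)^{t_i}\big) \quad \mbox{and} \quad (s,W^s,Y^s)
$$
tends to $0$, uniformly in $i$ and in $r,s \in [t_i,t_{i+1})$. The points $(s,W^s,Y^s)$, $s \in [0,T]$, form a compact set and $g$ is continuous, so $\eps_n \to 0$. Since $|A_n|, |X| \leq R$, dominated convergence gives $\E[\eps_n^2] \to 0$.

The noise terms in (\ref{two-channels}) agree at the time points, so (\ref{lipschitz}) yields
$$
|X_n(s)-X(s)| \leq \eps_n+|X_n(s)-A_n(s)| \leq \eps_n+L\int_0^s |X_n(r)-X(r)|\, dr.
$$
By Gronwall's inequality, $|X_n-X| \leq e^{LT}\eps_n$. Hence $\|Y^{(n)}-Y\| \leq Te^{LT}\eps_n+\|\Pi_n B-B\|$, and (\ref{convergence}) follows.

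\medskip
{\bf Step 2.} We prove (\ref{outline}), with $\mathcal{E}=\frac{1}{2}\E\int_0^T X^2\, ds<\infty$ and
\begin{align*}
I_n &\triangleq I(W;Y^{(n)}), & D_n &\triangleq D(\mu_{Y^{(n)}}\|\mu_{\Pi_n B}),\\
I &\triangleq I(W;Y), & D &\triangleq D(\mu_Y\|\mu_B).
\end{align*}

Given $W$ and the earlier increments, $Y^{(n)}(t_{i+1})-Y^{(n)}(t_i)$ has law $N(h_i a_i,h_i)$, where $a_i=a_i(W,Y^{(n)})$. The increments of $\Pi_n B$ are independent with laws $N(0,h_i)$. Dividing the Gaussian densities shows that $\mu_{WY^{(n)}}$ has density $e^{\ell_n}$ with respect to $\mu_W \times \mu_{\Pi_n B}$, where
$$
\ell_n(w,y) \triangleq \sum_{i=0}^{n-1}\Big(a_i(w,y)\big(y(t_{i+1})-y(t_i)\big)-\frac{h_i}{2}\, a_i^2(w,y)\Big).
$$
As $\ell_n(w,y)=\ell_n(w,\Pi_n y)$, it follows that
\begin{equation} \label{mass-one}
\int e^{\ell_n}\, d(\mu_W \times \mu_B)=1.
\end{equation}

We now evaluate $\ell_n$ at both outputs in (\ref{two-channels}). The variables $a_i(W,Y^{(n)})$ and $a_i(W,Y)$ are square integrable by Step 1, and they are functions of $(W,B^{t_i})$. Their products with $B(t_{i+1})-B(t_i)$ therefore have mean zero. By the chain rule and (\ref{convergence}),
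\begin{equation} \label{discrete-sum}
I_n+D_n=\E[\ell_n(W,Y^{(n)})]=\frac{1}{2}\, \E\int_0^T X_n^2\, ds \to \mathcal{E}.
\end{equation}
By the chain rule, the variational bound with $f=\ell_n$, (\ref{mass-one}) and (\ref{convergence}),
\begin{equation} \label{continuous-sum}
\begin{split}
I+D=D(\mu_{WY}\|\mu_W \times \mu_B) &\geq \E[\ell_n(W,Y)]\\
&=\E\int_0^T \Big(A_n X-\frac{1}{2}A_n^2\Big)\, ds \to \mathcal{E}.
\end{split}
\end{equation}

\medskip
{\bf Step 3.} Since $Y^{(n)} \to Y$ and $\Pi_n B \to B$ almost surely, lower semicontinuity gives
$$
I \leq \liminf_n I_n, \qquad D \leq \liminf_n D_n.
$$
By (\ref{discrete-sum}), both right-hand sides are at most $\mathcal{E}<\infty$. Using (\ref{discrete-sum}) and then (\ref{continuous-sum}), we obtain
$$
I \leq \liminf_n I_n \leq \limsup_n I_n=\mathcal{E}-\liminf_n D_n \leq \mathcal{E}-D \leq I.
$$
So $I_n \to I=\mathcal{E}-D$. This is (\ref{main-limit}), because $Y^{(n)}$ and $Y^{(n)}(\Delta_n)$ determine each other.

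Finally, if $p_n=\Pi_n$, then $Y^{(n)}$ is a function of $W(\Delta_n)$ and $B$. It is thus conditionally independent of $W$ given $W(\Delta_n)$, so $I(W(\Delta_n);Y^{(n)}(\Delta_n))=I_n$. This proves (\ref{second-limit}). \qed

\begin{thebibliography}{99}

\bibitem{dv75} M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. {\em Comm. Pure Appl. Math.}, 28:1--47, 1975.

\bibitem{du70} T. E. Duncan. On the calculation of mutual information. {\em SIAM J. Appl. Math.}, 19(1):215--220, 1970.

\bibitem{gy59} I. M. Gelfand and A. M. Yaglom. Calculation of the amount of information about a random function contained in another such function. {\em Amer. Math. Soc. Transl. Ser. 2}, 12:199--246, 1959.

\bibitem{hs22} G. Han and S. Shamai. On sampling continuous-time AWGN channels. {\em IEEE Trans. Inform. Theory}, 68(2):782--794, 2022. The remarks cited are in Section 1 of arXiv:2002.02716.

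\bibitem{ho10} A. S. Holevo and M. E. Shirokov. Mutual and coherent informations for infinite-dimensional quantum channels. arXiv:1004.2495, 2010.

\bibitem{ih93} S. Ihara. {\em Information Theory for Continuous Systems}. World Scientific, 1993.

\bibitem{ka71} T. T. Kadota, M. Zakai and J. Ziv. Mutual information of the white Gaussian channel with and without feedback. {\em IEEE Trans. Inform. Theory}, 17(4):368--371, 1971.

\bibitem{le13} J. Lehec. Representation formula for the entropy and functional inequalities. arXiv:1006.3028, 2010.

\bibitem{lh17} X. Liu and G. Han. On continuous-time Gaussian channels. arXiv:1704.02569, 2017; {\em Entropy}, 21(1):67, 2019. Theorem numbers follow the arXiv text.

\bibitem{lh18} X. Liu and G. Han. Information-theoretic extensions of the Shannon-Nyquist sampling theorem. arXiv:1810.08089, 2018.

\bibitem{pi64} M. S. Pinsker. {\em Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.

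\bibitem{sh48} C. E. Shannon. A mathematical theory of communication. {\em Bell Syst. Tech. J.}, 27:379--423, 623--656, 1948.

\bibitem{us09} A. S. \"Ust\"unel. Entropy, invertibility and variational calculus of the adapted shifts on Wiener space. arXiv:0903.3891, 2009.

\end{thebibliography}

\end{document}
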